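# Resource Type and the Number of Coexistence States in Fast-slow Eco-evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics with $n$ strategies are coupled to $s$ self-renewing (logistic) and $k$ externally supplied resources, with a payoff matrix that is affine in the resource amounts. We prove that the largest possible number of nondegenerate interior equilibria is exactly $\sum_{j=k}^{k+s}\binom{n-1+k}{j}$. On an open set of parameters this number is attained, and at least half of the equilibria are linearly stable for every sufficiently small time-scale ratio. The fraction one half is optimal in infinite families of cases with $n$ even, and asymptotically optimal for fixed $n$ as $k\to\infty$. The two resource types give the same count when there is one resource, but not when there are several. Self-renewing resources alone never support more than $2^{n-1}$ nondegenerate interior equilibria, whereas the maximum number of stable ones with $k$ externally supplied resources is asymptotic to $k^{n-1}/(2(n-1)!)$.

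## I. Introduction

Consumer-resource models [1] describe populations that interact by depleting shared resources. Evolutionary games describe populations that interact through payoffs. The eco-evolutionary games of Weitz et al. [2] and Tilman, Plotkin and Akçay [3] combine the two: strategies change a resource, and the resource changes the payoffs. A basic question about such models is whether it matters how the resource is replenished.

For two strategies and one resource, the findings are mostly similarities. Renewable and decaying resources give qualitatively analogous dynamics in [3]. Gong and Cao [4] compared a self-renewing resource with an externally supplied one. They found the same boundary equilibria and the same bound of two isolated interior equilibria. For particular parameters, and partly on numerical evidence, they reported a difference in limit cycles. They proposed the study of several strategies and resources, with both types present together.

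In large random consumer-resource models, cavity calculations and simulations indicate that the resource type affects species packing [5], and that external supply favors stability and suppresses chaos [6]. These results concern typical communities. They do not determine how many alternative states a given type of resource can support.

In this work we determine the exact maximum number of nondegenerate equilibria at which all strategies coexist, for payoffs that are affine in the resources as in [2]–[4]. With $n$ strategies, $s$ self-renewing resources and $k$ externally supplied resources, it is

$$N(n,s,k)=\sum_{j=k}^{k+s}\binom{n-1+k}{j}.\tag{1}$$

We also show that at least half of these equilibria can be stable at the same time in the fast-slow regime. Formula (1) stops growing in $s$ at $s=n-1$, but it is unbounded in $k$. For example, with four strategies and nine resources, the maximum number of linearly stable coexistence states is exactly $4$ if the resources are self-renewing, and exactly $110$ if they are externally supplied.

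Equilibrium counts are known for totally mixed Nash equilibria [7], multiplayer evolutionary games [8], and higher-order Lotka–Volterra systems [9]. The value $2^{n-1}$, obtained from (1) when $k=0$ and $s\ge n-1$, is the familiar count for quadratic equations that appears there. Our general upper bound follows from Bernstein's theorem [10].

The main work is to attain this bound with the prescribed resource equations, and to stabilize half of the equilibria with one choice of parameters. To produce the equilibria we use Viro's method, as developed for real and positive solutions in [11]–[13]. To stabilize them we build a payoff structure to which the theorem of Fisher and Fuller [14] applies at many equilibria simultaneously.

Section II sets up the model. Section III gives the upper bound and two stability criteria. Section IV proves the main theorems. Section V discusses robustness, and Section VI concludes.

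## II. Problem Setup

### A. Fast-slow eco-evolutionary systems

Let $n=d+1\ge2$, and let $x=(x_0,\dots,x_d)$ be the vector of strategy frequencies in the simplex $\Delta$. There are $s+k\ge1$ resources, with amounts $m_r$ indexed by $r=-k,\dots,s-1$. The model of [4], with several resources, is

$$\epsilon\dot x_i=x_i\big[(A(m)x)_i-x^TA(m)x\big],\qquad \dot m_r=f_r(m_r)-m_r\sum_i e_{ri}x_i.\tag{2}$$

Here $\epsilon>0$ is the time-scale ratio and $e_{ri}>0$ is the harvest effort of strategy $i$ on resource $r$. The payoff matrix is $A(m)=\bar A+\sum_r m_rA_r$, with arbitrary real matrices $\bar A,A_r$.

### B. Different resource dynamics

The $k$ resources with $r<0$ are externally supplied, and the $s$ resources with $r\ge0$ are self-renewing:

$$f_r(m)=K_r-w_rm\quad(r<0),\qquad f_r(m)=\rho_rm(1-m/\kappa_r)\quad(r\ge0).$$

All constants are positive. As in [3], [4], we assume $e_{ri}<\rho_r$ for $r\geq0$, so that no strategy exhausts a self-renewing resource.

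### C. Normalized models

Put $y_l=\log(x_l/x_{l-1})$ for $1\le l\le d$. In the interior of $\Delta$, system (2) becomes

$$\epsilon\dot y_l=G_l(x,m),\qquad
\dot m_r=\begin{cases}\gamma_r\,(1-m_rL_r(x)),&r<0,\\ \gamma_r\,m_r(L_r(x)-m_r),&r\ge0.\end{cases}\tag{3}$$

Here $\gamma_r>0$, each $L_r$ is affine and positive on $\Delta$, and each $G_l$ is affine in $x$ and affine in $m$.

Conversely, all such data arise from (2). The $G_l$ are differences of consecutive payoffs, so they can be prescribed freely. Let $L_{ri}$ be the value of $L_r$ at vertex $i$.

- For $r<0$, take $K_r=\gamma_r$, $0<w_r<\gamma_r\min_iL_{ri}$ and $e_{ri}=\gamma_rL_{ri}-w_r$.
- For $r\ge0$, take $\kappa_r>\max_iL_{ri}$, $\rho_r=\gamma_r\kappa_r$ and $e_{ri}=\gamma_r(\kappa_r-L_{ri})$.

An equilibrium is *interior* if all $x_i$ and $m_r$ are positive. It is *nondegenerate* if its Jacobian is invertible, and *stable* if its Jacobian is Hurwitz. It is *fast-slow stable* if it is stable for all sufficiently small $\epsilon$. We write $S(n,s,k)$ for the maximum number of stable interior equilibria, taken over all parameters and all $\epsilon>0$.

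## III. Preparatory Analysis

Let $\sigma=\min(s,d)$. Choose affine coordinates $\xi_1,\dots,\xi_d$ on $\Delta$ such that the $L_r$ with $r\ge0$ depend only on $\xi_1,\dots,\xi_\sigma$. After substituting $m_r=L_r(x)$ for $r\ge0$, the interior equilibria solve

$$G_l=0\quad(1\le l\le d),\qquad 1-m_rL_r=0\quad(r<0).\tag{4}$$

These $d+k$ polynomials belong to the space $\mathcal V$ spanned by the products of an element of $\{1,\xi_1,\dots,\xi_d\}$ with an element of $\{1,\xi_1,\dots,\xi_\sigma,m_{-k},\dots,m_{-1}\}$.

**Lemma 1.** *Any $d+k$ polynomials in $\mathcal V$ have at most $N(n,s,k)$ nondegenerate common zeros. Hence system (2) has at most $N(n,s,k)$ nondegenerate interior equilibria.*

*Proof.* The space $\mathcal V$ is invariant under translations, so we may assume that the zeros have nonzero coordinates. Bernstein's theorem [10] bounds the number of isolated zeros in $(\mathbb C^*)^{d+k}$ of polynomials supported in given lattice polytopes by the mixed volume of those polytopes, with equality for generic coefficients.

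Here each polytope is $\Pi_1+\Pi_2$, where $\Pi_1$ and $\Pi_2$ are the Newton simplices of the two lists above. By multilinearity, the mixed volume is $\sum_j\binom{d+k}{j}v_j$. The number $v_j$ counts the torus solutions of a generic *linear* system with $j$ equations supported in $\Pi_2$ and $d+k-j$ in $\Pi_1$. Thus $v_j\le1$. If $j<k$ or $j>k+\sigma$, one of the two subsystems is overdetermined and $v_j=0$. This gives (1). $\square$

Let $m(x)$ have components $1/L_r(x)$ for $r<0$ and $L_r(x)$ for $r\ge0$. Put $F(x)=G(x,m(x))$.

**Lemma 2.** *The Jacobian determinant of $F$ has the same sign at all stable interior equilibria. So does the Jacobian determinant of (4).*

*Proof.* Let $\mathcal J$ be the Jacobian of (3) at an interior equilibrium. Its resource block $Z$ is diagonal and negative. Taking a Schur complement gives

$$\det(-\mathcal J)=\epsilon^{-d}\det(-Z)\det(-\partial F/\partial y).$$

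The left side is positive at a stable equilibrium, and $y$ is a global chart of the open simplex. The determinant of (4) equals $\det(\partial F/\partial\xi)\prod_{r<0}(-L_r)$. $\square$

Let $H_r$ be the right side of the $r$-th resource equation, multiplied by any positive smooth function. At an equilibrium define the *fast matrix* and, when it is invertible, the *slow matrix*:

$$B=G_y,\qquad R=H_m-H_yB^{-1}G_m.$$

Thus $R$ is the derivative of $H$ with respect to $m$ along $G=0$. The positive multipliers do not affect the signs of its principal minors.

**Lemma 3.** *Suppose that all leading principal minors of $-B$ and $-R$ are positive at each of finitely many interior equilibria. Then one can multiply the $G_l$ and the $\gamma_r$ by positive constants so that all these equilibria are fast-slow stable. This property persists under small changes of the parameters.*

*Proof.* We first recall the Fisher–Fuller scaling [14]. Let $Z$ be a $p\times p$ matrix such that $-Z$ has positive leading minors $\mu_1,\dots,\mu_p$, and put $\mu_0=1$. In the characteristic polynomial of $\operatorname{diag}(1,\tau,\dots,\tau^{p-1})Z$, the coefficient of $\lambda^{p-i}$ is $\tau^{i(i-1)/2}(\mu_i+O(\tau))$. Rescaling $\lambda$ by $\tau^{i-1}$ shows that the eigenvalues are

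$$-\tau^{i-1}\big(\mu_i/\mu_{i-1}+o(1)\big),\qquad 1\le i\le p.$$

So one small $\tau>0$ makes finitely many such matrices Hurwitz.

Take $H$ to be the actual right side of the resource equations. Scaling the $G_l$ scales the rows of $B$ and leaves $R$ unchanged. Scaling the $\gamma_r$ scales the rows of $R$. Neither moves the equilibria. We can therefore make $B$ and $R$ Hurwitz at all the given equilibria, which is an open condition.

The eigenvalues of (3) are the roots of

$$\det\begin{pmatrix}\epsilon\lambda I-B&-G_m\\-H_y&\lambda I-H_m\end{pmatrix}.$$

As $\epsilon\to0$, $s+k$ roots tend to the eigenvalues of $R$. For the other $d$ roots, $\epsilon\lambda$ tends to the eigenvalues of $B$. $\square$

## IV. Equilibrium and Stability Analyses

**Theorem 4.** *Let $n\ge2$ and $s,k\ge0$ with $s+k\ge1$. The maximum number of nondegenerate interior equilibria of (2) is $N(n,s,k)$. On a nonempty open set of parameters this maximum is attained, and at least half of these equilibria are fast-slow stable.*

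The proof occupies Subsections A–C. We assume $s\le d$ there, since further self-renewing resources can be given $A_r=0$.

### A. Construction of the system

The construction has three parameters, chosen in this order: a small $\delta>0$, a small $\theta\ne0$, and a large $T$. Write $z_r=x_0+\dots+x_r$ and take

$$L_r=\sum_{i=0}^dT^{(i-r)^2}x_i\quad(r<0),\qquad L_r=1+z_r\quad(0\le r<s).$$

Until the end of Subsection C, $m_r$ with $r\ge0$ denotes the resource amount minus $1$. Thus $m_r=z_r$ at equilibrium. Set $m_s=1$ and

$$p_r=m_r\quad(-k\le r\le0),\qquad p_r=m_r-m_{r-1}\quad(1\le r\le s).$$

A *cell* is a pair $(r,i)$ with $-k\le r\le s$, $0\le i\le d$ and $i>r$. We call $r$ its row and $i$ its column. Put $q_{ri}=T^{(i-r)^2}p_rx_i$ for cells and $q_{ri}=0$ otherwise. Define

$$W_r=\sum_iq_{ri},\qquad P_{rl}=\sum_{i\ge l}q_{ri},\qquad
H_r=\begin{cases}1-W_r,&r<0,\\T^2(z_r-m_r),&0\le r<s.\end{cases}$$

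Each $H_r$ is a positive multiple of the right side of its resource equation.

For $1\le l\le d$, write $t=\min(l-1,s)$ and set

$$E_l=1-V_l+(l+1)\sum_{r=-k}^{t-1}(-l)^{r-t}(1-P_{rl}-H_r),\qquad
V_l=\begin{cases}W_{l-1}+H_{l-1},&l\le s,\\q_{sl},&l>s.\end{cases}\tag{5}$$

The payoff differences are

$$G_l=\chi_lE_l-\delta\sum_{r<t}q_{rl}\quad(l<d),\qquad G_d=\theta E_d+\sum_{r=-k}^{s-1}H_r,\tag{6}$$

where $\chi_l=-1$ for $l\le s$ and $\chi_l=1$ for $l>s$. They are affine in $x$ and in $m$, as required.

The alternating weights in (5) create the equilibria. The terms $H_r$ vanish at equilibria, and together with the $\delta$-terms they control stability.

### B. One equilibrium for each lattice path

A *path* starts at $(a,a)$ for some $0\le a\le s$ and ends at $(-k,d)$. Its steps are *vertical*, $(r,i)\to(r-1,i)$, or *horizontal*, $(r,i)\to(r,i+1)$. It has $d+k$ steps, of which $k+a$ are vertical. Hence there are $N(n,s,k)$ paths. Every point of a path except the first is a cell.

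Fix a path, and give its $c$-th step the weight $2c-1$. For $i\ge a$, let $\alpha_i$ be the total weight of the first $i-a$ horizontal steps. For $r\le a$, let $\beta_r$ be the total weight of the first $a-r$ vertical steps. Since $\alpha_i+\beta_r$ is a sum of $i-r$ distinct positive odd numbers,

$$\alpha_i+\beta_r\ge(i-r)^2,\quad\text{with equality exactly when }(r,i)\text{ is on the path}.\tag{7}$$

Let $b=a+1$ if $a<s$ and the first step is horizontal. Otherwise let $b=a$. Then $-k<b\le s$. Every cell of the path has column at least $b$, and its row is either less than $b$ or equal to $s$.

Introduce affine coordinates $(h,\eta,\nu)$ by

$$\begin{aligned}
h_r&=H_r&&(0\le r<b),&\qquad x_i&=T^{-\alpha_i}\eta_i&&(b<i\le d),\\
m_r&=T^{-\beta_r}\nu_r&&(r<a),&m_r&=1+T^{-\alpha_{r+1}}\nu_r&&(a\le r<s).
\end{aligned}\tag{8}$$

For fixed $m$, the pair $(h,\eta)$ determines $x$, because $z_r=m_r+T^{-2}h_r$ for $0\le r<b$.

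Now let $T\to\infty$. The following limits are coefficientwise limits of polynomials in $(h,\eta,\nu)$, so they also hold for derivatives. We have $T^{\beta_r}p_r\to\hat p_r$ for $r\le a$ and $T^{\alpha_i}x_i\to\hat x_i$ for $i\ge a$, where

$$\hat p_a=\hat x_a=1,\qquad\hat p_r=\nu_r\ \ (r<a),\qquad\hat x_i=\eta_i\ \ (i>b),\qquad\hat x_{a+1}=-\nu_a\ \text{ if }b=a+1.$$

All other $p_r$ and $x_i$ tend to $0$. It follows that

$$q_{ri}\to\hat p_r\hat x_i\ \text{ for cells on the path},\qquad q_{ri}\to0\ \text{ for all other cells}.$$

For $r\le a\le i$ this is (7). For $i<a$ use $\beta_r\ge(a-r)^2>(i-r)^2$, and for $r>a$ use $\alpha_i\ge(i-a)^2>(i-r)^2$.

For $b\le r<s$, the definition of $b$ gives $\alpha_{r+1}\ge3$, and

$$H_r=T^{2-\alpha_{r+1}}\big(-\nu_r-\eta_{r+1}+o(1)\big).$$

These $H_r$ therefore disappear from the limits of (5) and (6). The *limit system* consists of the limits of the $G_l$, the limits of the $H_r$ with $r<b$, and the functions $-\nu_r-\eta_{r+1}$ for $b\le r<s$. We keep the same symbols for the limit functions.

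**Lemma 5.** *For small $\delta>0$ and any $\theta\ne0$, the limit system has a nondegenerate zero, independent of $\theta$, with all $\hat p_r,\hat x_i>0$. For large $T$, these zeros give $N(n,s,k)$ distinct nondegenerate interior equilibria.*

*Proof.* First let $\delta=0$. The system is equivalent to

$$H_r=0\ \ (r<b),\qquad\nu_r=-\eta_{r+1}\ \ (r\ge b),\qquad E_1=\dots=E_d=0.$$

In particular $W_r=1$ for $r<0$. For $l\le b$ we have $P_{rl}=W_r$, so $E_1=\dots=E_b=0$ successively give $W_r=1$ for all $r<b$.

Let $l>b$, and let the path enter column $l$ in row $J$. Then $P_{rl}=1$ for $r<J$ and $P_{rl}=0$ for $r>J$. If $J=s$, then $E_l=1-q_{sl}$. Otherwise $J<b\le t$ and $V_l=0$, and the sum in (5) telescopes to give

$$E_l=(-l)^{J-t}\big(1-(l+1)P_{Jl}\big).$$

So every path cell in row $s$ has value $1$. In each row $r<b$ the values sum to $1$, and the proper tail starting in column $l$ sums to $1/(l+1)$. These linear conditions determine the $d+k$ cell values uniquely, and all the values are positive.

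Each step of the path introduces one new factor $\hat p_r$ or $\hat x_i$. Hence the cell values are smooth coordinates for these $d+k$ positive factors, and the zero is nondegenerate. It persists for small $\delta$. It does not depend on $\theta$, since $G_d=\theta E_d$ when the resource equations hold.

The implicit function theorem now gives a nearby nondegenerate equilibrium for large $T$. It is interior: the $x_i$ with $i\ge a$ and the $p_r$ with $r\le a$ are positive, and $x_i=p_i$ for $0\le i<a$.

Finally, the orders of magnitude of the $x_i$ determine $a$ and the $\alpha_i$, and hence the path. Different paths therefore give different equilibria for large $T$. $\square$

### C. Stability

Fix $\delta$ as in Lemma 5, small enough for all paths. We compute at the zero of the limit system with $\theta=0$, and then use continuity in $\theta$.

Suppose first that $b<d$. For $l\le b$, equations (5) and (6) give

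$$G_l=-(1-W_{l-1}-H_{l-1})-\delta\sum_{r<l-1}q_{rl}+\big(\text{a linear combination of }1-W_r-H_r,\ r<l-1\big).$$

The $\delta$-sum vanishes unless $l=b$. Put $U=\sum_{r<b-1}q_{rb}$ if $b\ge1$, and $U=0$ if $b=0$. Then $G_1=\dots=G_b=0$ is equivalent to

$$H_r=1-W_r\quad(r<b-1),\qquad H_{b-1}=1-W_{b-1}+\delta U.\tag{9}$$

Substitute (9) into the remaining $G_l$. This amounts to adding constant multiples of $G_1,\dots,G_b$. Since $W_r-P_{rl}=\sum_{i<l}q_{ri}$, the result is

$$\begin{aligned}
\tilde G_l&=-q_{sl}-\delta\sum_{r<b}q_{rl}+\big(\text{an affine function of the }q_{ri}\text{ with }i<l\big),\qquad b<l<d,\\
\tilde G_d&=\sum_{r<b}(1-W_r)+\delta U.
\end{aligned}\tag{10}$$

If $b=d$, there are no variables $\eta_i$ and no equations (10). The first part of (9) still follows from $G_1=\dots=G_{d-1}=0$, and $G_d$ contains $h_{d-1}$ with coefficient $1$.

**Lemma 6.** *For small $\theta\ne0$ and then large $T$, all leading principal minors of $-B$ are positive at each equilibrium of Lemma 5.*

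*Proof.* The row operations leading to (10) preserve leading principal minors. After them, the limit of $\partial G/\partial(h,\log\eta)$ at $\theta=0$ is

$$\begin{pmatrix}B_1&*\\0&B_2\end{pmatrix}.$$

Here $B_1$ is lower triangular with unit diagonal. The block $B_2$ is lower triangular with negative diagonal by (10), because the path meets every column $l>b$ and ends in a row less than $b$.

To pass to the coordinates $y$, use

$$\frac{\partial z_r}{\partial y_l}=-z_{\min(r,l-1)}\big(1-z_{\max(r,l-1)}\big),\qquad
\frac{\partial\log x_i}{\partial y_l}=\mathbf 1_{i\ge l}-(1-z_{l-1}).$$

For $l\le b$, divide column $l$ of $\partial(h,\log\eta)/\partial y$ by $T^2z_{l-1}(1-z_{l-1})$. Its $h_{l-1}$-entry becomes $-1$. The earlier entries are $-z_r/z_{l-1}\to0$, and the later $h$-entries have limits in $[-1,0]$. The $\eta$-entries are $1/(T^2(1-z_{l-1}))=O(T^{-1})$.

For $l>b$, the $\eta_i$-entry tends to $\mathbf 1_{i\ge l}$. The $h$-entries, if there are any, are bounded in absolute value by $T^2z_{b-1}(1-z_b)$. This is $O(T^{-2})$ by (7).

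Thus, after positive column scaling, $\partial(h,\log\eta)/\partial y$ tends to $\operatorname{diag}(\Lambda_1,\Lambda_2)$. Both blocks are lower triangular, with diagonal entries $-1$ and $1$ respectively. The product of the two limit matrices is block upper triangular. Its diagonal blocks $B_1\Lambda_1$ and $B_2\Lambda_2$ are lower triangular with negative diagonal. The claim follows by continuity. $\square$

Order the resources as $-k,\dots,s-1$.

**Lemma 7.** *Each path has a sign $\varsigma=\pm1$ with the following property. For small $\theta\ne0$ and then large $T$, the determinant of $-R$ has the sign of $\varsigma\theta$, and every leading principal minor of $-R$ is either positive or has that sign.*

*Proof.* The slow matrix does not depend on the choice of fast coordinates. By the preceding proof, $\partial G/\partial(h,\eta)$ is invertible in the limit. So, up to positive row and column factors, $R$ converges to the slow matrix $\hat R$ of the limit system. Let $D_J$ be the minor of $-\hat R$ on the resources $r<J$, with $D_{-k}=1$.

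*The full determinant.* Subtracting the $H_r$ with $r<b$ from $G_d$ shows that the Jacobian determinant of the limit system is $\theta$ times a nonzero constant. The determinant of its fast block has a fixed sign for small $\theta$. Hence $D_s$ has the sign of $\varsigma\theta$ for some $\varsigma=\pm1$.

*The last minors.* If $b\ge1$, put $g=b-1$. If $b=0$, let $g$ be the largest $r<0$ whose row contains a path cell outside column $0$.

For $r\ge b$, column $r$ of $\hat R$ has only its diagonal entry $-1$. If $b=0$ and $g<r<0$, then $H_r=1-\nu_r$, so row $r$ of $\hat R$ has only its diagonal entry $-1$. Therefore $D_J=D_s$ for all $J>g$.

*The first minors.* It remains to prove $D_J>0$ for $J\le g$, and it suffices to do so at $\theta=0$. Suppose that $J<g$ and $D_J>0$. There is then a unique first-order variation, denoted by a prime, with

$$(\log\nu_J)'=1,\qquad\nu_r'=0\ \ (r>J),\qquad G'=0,\qquad H_r'=0\ \ (r<J).$$

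By the Schur complement formula, $D_{J+1}/D_J=-H_J'/\nu_J$. Since $\nu_J=\hat p_J>0$, we must show $H_J'<0$. Equation (9) and $G_d'=0$ give two expressions:

$$H_J'=-W_J',\qquad H_J'=-\sum_{J<r<b}H_r'.\tag{11}$$

Let $j\ge b$ be the column in which the path passes from row $J+1$ to row $J$. The factor $\hat x_b$ and the factors $\hat p_r$ with $r>J$ do not vary.

*Case $j=b$.* The definition of $g$ forces $b\ge1$. If $(J,b)$ is the only path cell in row $J$, then $H_J'=-q_{Jb}<0$.

Otherwise $b<d$, and the path leaves column $b$ in row $J$. The rows $J<r<b$ have cells only in column $b$, so $W_r'=0$ for them. Also $U'=q_{Jb}$. Equations (9) and (11) give $H_J'=-\delta q_{Jb}<0$.

*Case $j>b$.* The columns before $j$ contain only rows greater than $J$. Applying (10) successively shows that no cell value in those columns varies. In particular $U'=0$. Put

$$v=(\log\eta_j)',\qquad\psi=\sum_{J<r<b}q_{rj}>0.$$

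The second expression in (11) becomes $H_J'=\psi v$.

If $(J,j)$ is the only path cell in row $J$, the first expression gives $\psi v=-q_{Jj}(1+v)$, so $v<0$. Otherwise $j<d$, the path leaves column $j$ in row $J$, and $\tilde G_j'=0$ reads

$$\delta q_{Jj}(1+v)+(\delta\psi+q_{sj})v=0.$$

Again $v<0$. Thus $H_J'<0$ in every case, which completes the induction. All the minors are nonzero for small $\theta\neq0$, so their signs persist for large $T$. $\square$

*Proof of Theorem 4.* Choose the sign of $\theta$ so that $\varsigma\theta>0$ for at least half of the paths. Take $|\theta|$ small and then $T$ large enough for all paths.

Lemma 5 gives $N(n,s,k)$ nondegenerate interior equilibria, which is the maximum by Lemma 1. By Lemmas 6 and 7, at least half of them satisfy the hypothesis of Lemma 3. That lemma makes them fast-slow stable simultaneously, and the conclusion persists on an open set of parameters. $\square$

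### D. The number of stable coexistence states

Theorem 4 determines $S(n,s,k)$ within a factor of two. Degree arguments give more. In the next statement, $N(1,s,k)=1$, in agreement with (1).

**Theorem 8.** *For all $n\geq2$ and $s+k\ge1$,*

$$\tfrac12N(n,s,k)\le S(n,s,k)\le\tfrac12N(n,s,k)+\tfrac n4N(n-1,s,k).\tag{12}$$

*Moreover, $S(n,s,k)=\frac12N(n,s,k)$ if $n$ is even and one of the following holds:*

1. *$s=0$ and $k$ is odd;*
2. *$\min(s,n-1)$ is odd and $k$ is even.*

*Proof.* The lower bound is Theorem 4.

*Upper bound.* By Sard's theorem, we can add a small constant vector to $G$ so that $F$ has only nondegenerate zeros in $\Delta$ and none on $\partial\Delta$. The stable equilibria persist. Let $Z_+$ and $Z_-$ count the zeros with positive and negative determinant. By Lemmas 1 and 2, it suffices to prove

$$2|Z_+-Z_-|\le nN(n-1,s,k).$$

For $d=1$ this holds because the signs alternate. For $d\ge2$, the difference $Z_+-Z_-$ is the degree of $F/|F|$ on $\partial\Delta$. Choose a unit vector $v$ such that $\pm v$ are regular values on every open facet and are not attained on smaller faces. Together they have at least $2|Z_+-Z_-|$ preimages.

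Each preimage is a nondegenerate zero, on one of the $n$ facets, of the projection of $F$ to $v^\perp$. It is therefore a nondegenerate interior equilibrium of a system (3) with $n-1$ strategies. Lemma 1 allows at most $N(n-1,s,k)$ of them per facet.

*Exact cases.* Write (4) as $\Phi(X,Y)=0$, where $\Phi$ is bilinear with values in $\mathbb R^{d+k}$ and

$$X=(1,\xi_1,\dots,\xi_d),\qquad Y=(1,\xi_1,\dots,\xi_\sigma,m_{-k},\dots,m_{-1}).$$

On the closed oriented $(d+k)$-manifold $M=\mathbb S^\sigma\times\mathbb S^{d-\sigma}\times\mathbb S^k$, define

$$\Psi\big(\omega,(\lambda,u),(\mu,v)\big)=\Phi\big((\lambda\omega,u),(\mu\omega,v)\big).$$

The region $M_+=\{\omega_0,\lambda,\mu>0\}$ is diffeomorphic to $\mathbb R^{d+k}$ by dividing each argument of $\Phi$ by its first coordinate. In this chart, $\Psi$ is a positive multiple of (4).

Both arguments of $\Phi$ are nonzero everywhere on $M$, so evaluation of $\Phi$ is surjective at each point. By parametric transversality, a small perturbation of $\Phi$ makes $0$ a regular value of $\Psi$, with no zeros on $\omega_0\lambda\mu=0$. The signs of all zeros sum to $0$, since $M$ is closed and the target is $\mathbb R^{d+k}$.

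Consider the involutions

$$(\lambda,u)\mapsto-(\lambda,u),\qquad(\mu,v)\mapsto-(\mu,v),\qquad(\omega,\lambda,\mu)\mapsto-(\omega,\lambda,\mu).$$

The first two negate $\Psi$ and the third preserves it. They multiply the sign of a zero by $(-1)^{\sigma+k+1}$, $(-1)^{d+1}$ and $(-1)^{\sigma+1}$, respectively.

In case 2 all three factors equal $1$. The involutions permute the eight sign regions of $(\omega_0,\lambda,\mu)$ transitively, so the signs of the zeros in $M_+$ sum to $0$. In case 1 the same follows by restricting to the component $\omega=1$ and using the first two involutions.

By Lemma 1, at most $N(n,s,k)/2$ zeros in $M_+$ have a given sign. The stable equilibria persist as zeros under the perturbation, and they all have one sign by Lemma 2. $\square$

**Corollary 9.** *With only self-renewing resources, system (2) has at most $2^{n-1}$ nondegenerate interior equilibria. If $n$ is even and $s\ge n-1$, then $S(n,s,0)=2^{n-2}$. In contrast, for fixed $n$ and uniformly in $s$,*

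$$S(n,s,k)=\frac{k^{n-1}}{2(n-1)!}+O(k^{n-2})\qquad(k\to\infty).$$

*Proof.* Apply Lemma 1 and Theorem 8, and write (1) as $\sum_{i=0}^{\sigma}\binom{d+k}{d-i}$. $\square$

Formula (1) also explains the agreement of the equilibrium counts in [4]. For $s\ge1$, Pascal's rule gives

$$N(n,s-1,k+1)-N(n,s,k)=\sum_{j=k+1}^{k+s-1}\binom{d+k}{j}.$$

So replacing a self-renewing resource by an externally supplied one strictly increases the maximum, except when it is the only self-renewing resource. In particular, $N(n,1,0)=N(n,0,1)=n$.

### E. Numeric illustration

Take two strategies and two externally supplied resources, with amounts $u$ and $v$. Put $\zeta=x_1-x_0$ and consider

$$\epsilon\dot y=8\zeta(1-u-v)+v-u,\qquad\dot u=1-u(2+\zeta),\qquad\dot v=1-v(2-\zeta).$$

Here $F=2\zeta(1-4\zeta^2)/(4-\zeta^2)$, so there are $N(2,0,2)=3$ interior equilibria. At $\zeta=1/2$ one has $(u,v)=(2/5,2/3)$, $\partial G/\partial\zeta=-8/15$, and

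$$R=\frac14\begin{pmatrix}5&9\\-25&-21\end{pmatrix}.$$

This matrix has trace $-4$ and determinant $15/2$. The equilibrium is therefore fast-slow stable, and by symmetry so is the one at $\zeta=-1/2$. By Corollary 9, no two-strategy system with only self-renewing resources has two stable interior equilibria, however many resources it has.

## V. Robustness of the Difference

### A. Ordered efforts and boundary states

In the construction, the efforts $e_{ri}$ are nondecreasing in $i$ for every resource. By openness they can be made strictly increasing. Theorem 4 therefore holds even when the strategies are ranked from lightest to heaviest harvester, as they are in [4].

The difference also remains when strategies may go extinct. At a stable equilibrium every self-renewing resource is present, because $m_r=0$ gives the positive eigenvalue $\gamma_rL_r(x)$. Such an equilibrium is then a stable interior equilibrium of the subsystem on its face of $\Delta$. For $k=0$, the total number of stable equilibria is thus at most

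$$\sum_{j=1}^n\binom nj2^{j-1}=\frac{3^n-1}{2},$$

for every $s$. For fixed $n$ and $k\to\infty$, the boundary adds only $O(k^{n-2})$ to the count in Corollary 9.

### B. Frequency-independent payoffs

The difference in equilibrium counts does not require strategic interaction.

**Proposition 10.** *Suppose that the payoff of each strategy is an affine function of $m$ alone. With only self-renewing resources, there is at most one nondegenerate interior equilibrium. With only externally supplied resources, the maximum number is exactly $\binom{k}{n-1}$.*

*Proof.* In the first case $F$ is affine. In the second, nondegeneracy requires $G_m$ to have rank $d$. Hence $k\ge d$, and $G=0$ confines $m$ to an affine space of dimension $k-d$. Lemma 1, applied to the resource equations on that space, gives the bound $\binom kd$.

To attain it, choose a polynomial $\Pi$ of degree $k$ with distinct negative roots and $\Pi(1)=1$. Choose $k$ distinct positive numbers $t_r\ne1$. Write $x(t)=\sum_ix_it^i$ and set $L_r=x(t_r)/\Pi(t_r)$.

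Let $\mu(t)$ be the polynomial of degree at most $k$ with $\mu(1)=1$ and $\mu(t_r)=m_r$. Take $G_1,\dots,G_d$ to be its coefficients of $t^k,\dots,t^{k-d+1}$. The equilibrium equations say that $\deg\mu\le k-d$, and that $x(t)\mu(t)=\Pi(t)$ at $k+1$ points and hence identically. Each choice of $d$ roots of $\Pi$ gives one factor $x(t)$ with positive coefficients and $x(1)=1$.

A first-order variation satisfies $x'\mu+x\mu'=0$. Since $x$ and $\mu$ are coprime, $x'$ is a constant multiple of $x$. The normalization at $t=1$ forces $x'=0$, and then $\mu'=0$. So all these equilibria are nondegenerate. $\square$

## VI. Conclusion

For eco-evolutionary games with payoffs affine in the resources, we have found the exact maximum number of nondegenerate coexistence equilibria for every mixture of self-renewing and externally supplied resources. At least half of them can be stable together in the fast-slow regime. With self-renewing resources alone, the number of stable equilibria is bounded in terms of the number of strategies. With externally supplied resources, its maximum grows like $k^{n-1}$.

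These are extremal results. The general construction uses widely separated parameter scales, so it does not conflict with the stabilizing effect of external supply reported for random communities [6]. For general $(n,s,k)$, the exact value of $S(n,s,k)$ within the bounds (12) remains open. We have not counted limit cycles or other nonequilibrium attractors.
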